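\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathbb F_0^1L^B}
\newcommand{\sn}{\mathfrak s}
\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Reiterated periodic homogenization of integral functionals with merely measurable integrands.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether reiterated homogenization of convex functionals in Orlicz-Sobolev spaces holds, for almost every translation of the microstructure, when no continuity in the fast variables is assumed. The answer depends on the sequence $\varepsilon_k\to0$, and we characterize the sequences for which it is positive. For $\varepsilon_k=k^{-\alpha}$ the condition is $\alpha\ge1/3$ with the scales $\varepsilon,\varepsilon^2$, and $\alpha\ge(n-2)/(n-1)$ with $n\ge3$ scales. When the condition fails, a generic two-phase medium behaves like each of its pure phases along subsequences.
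\end{abstract}

\noindent{\it Keywords: Reiterated homogenization, measurable integrand, Orlicz-Sobolev spaces, maximal inequality, Kakeya set.}\\
{\bf 35B27, 49J45, 42B25, 46E30}

\section{Introduction}

Two-scale convergence \cite{Ng,Al} and its reiterated version \cite{AB} rest on the evaluation of periodic functions at points such as $(x/\varepsilon,x/\varepsilon^2)$. These points fill a null set of the periodicity cell, and for this reason the integrands are usually required to be continuous in all the fast variables but one. This is the hypothesis under which Fotso Tachago, Nnang and Zappale \cite{FNZ} homogenize convex functionals with Orlicz growth (see also \cite{FGNZ}). The weakest hypothesis known to us is a Lusin condition on product sets, introduced for $p$-growth by Barchiesi \cite{Ba}, following Valadier \cite{Va}. Borel measurability alone is not sufficient, since one may alter the integrand on the null set just mentioned \cite[Example 4.9]{Ba}.

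Continuity would be superfluous if the trace inequality
\begin{equation}\label{false}
\left\|u\left(\frac{\cdot}{\varepsilon},\frac{\cdot}{\varepsilon^2}\right)\right\|_{L^B}\le C\|u\|_{L^B(\mathrm{cell})},\qquad 0<\varepsilon\le1,
\end{equation}
stated in \cite[Lemma 2.1]{FNZ}, were available. It cannot hold in this form: for $\varepsilon=1/k$ the null set is closed, and a continuous $u$ can be equal to $1$ on it and have arbitrarily small norm. However, both of these obstructions disappear when the periodic patterns are translated with respect to each other. It is then natural to ask whether a uniform trace bound, and homogenization, hold for \emph{all} measurable data at \emph{almost every} translation. For scales with fixed ratios this belongs to ergodic theory \cite{DM}. Here the underlying flow changes with $\varepsilon$, and we shall see that the answer depends on how $\varepsilon$ tends to $0$.

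We work with any number $n\ge2$ of scales. Let $\Omega\subset\R^N$, $N\geq 1$, be a nonempty bounded open set, $\T=\R/\Z$ and $Y=\T^N$. Let $B$ be an N-function such that $B$ and its conjugate $\widetilde B$ satisfy the $\triangle_2$ condition. On $f:Y^n\times\R^N\to[0,+\infty)$ we assume only that:

\smallskip
$(H_1)$ $f(\cdot,\xi)$ is a Borel function for every $\xi$;

$(H_2)$ $f(y,\cdot)$ is strictly convex for every $y$;

$(H_3)$ $c_1B(|\xi|)\le f(y,\xi)\le c_2(1+B(|\xi|))$ for some $c_1,c_2>0$ and all $y,\xi$.

\smallskip
\noindent Given a translation $\omega\in Y^n$ and a load $g\in L^{\widetilde B}(\Omega)^N$, we set
\[
\tau_\varepsilon^\omega x=\Big(\omega_1+\frac x\varepsilon,\dots,\omega_n+\frac x{\varepsilon^n}\Big)\in Y^n
\]
and consider the problem
\begin{equation}\label{Peps}
\min\Big\{\int_\Omega \big(f(\tau^\omega_\varepsilon x,Dv)-g\cdot Dv\big)dx:\ v\in W_0^1L^B(\Omega)\Big\}.
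\end{equation}
As in \cite{FNZ} for $n=2$, the limit problem is posed in the space $\F$ of the tuples $v=(v_0,\dots,v_n)$ such that $v_0\in W^1_0L^B(\Omega)$ and, for $1\le i\le n$,
\[
v_i\in L^1(\Omega\times Y^i),\qquad \int_Yv_i\,dy_i=0,\qquad D_{y_i}v_i\in L^B(\Omega\times Y^i)^N.
\]
With $\D v=Dv_0+D_{y_1}v_1+\dots+D_{y_n}v_n$, it reads
\begin{equation}\label{Plim}
\min\Big\{\iint_{\Omega\times Y^n}\big(f(y,\D v)-g\cdot \D v\big)dxdy:\ v\in\F\Big\}.
\end{equation}

Fix a sequence $\varepsilon_k\to0$ in $(0,1]$. Let $u_{\varepsilon_k}$ and $u=(u_0,\dots,u_n)$ be the solutions of \eqref{Peps} and \eqref{Plim}. We say that $f$ \emph{homogenizes along $(\varepsilon_k)$ at $\omega$} if, for every load $g$,
\begin{itemize}
\item[(a)] $u_{\varepsilon_k}\rightharpoonup u_0$ weakly in $W^1_0L^B(\Omega)$;
\item[(b)] $Du_{\varepsilon_k}\rightharpoonup\D u$ reiteratively (Definition \ref{defreit});
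\item[(c)] the minimum values in \eqref{Peps} converge to the one in \eqref{Plim}.
\end{itemize}

Our criterion involves Bateman's splitting number \cite{Bat}. By a dyadic interval we mean $[j2^i,(j+1)2^i)$, with $i,j\in\Z$, $j\ge0$. For $\Theta\subset[0,\infty)$, let $\spl(\Theta)$ be the supremum of the integers $m$ for which there are dyadic intervals $I_w$, indexed by the binary words of length at most $m$, all meeting $\Theta$, such that $I_{w0}$ is contained in the left half of $I_w$ and $I_{w1}$ in the right half. We put $\spl(\emptyset)=0$. For instance, $\spl\{2^{-j}:j\ge1\}=1$, whereas long arithmetic progressions have large splitting number. Set
\begin{gather*}
\Lambda=\{1/\varepsilon_k:k\ge1\},\qquad \Sigma(P,Q)=\{\lambda\in\R:|P(\lambda)|\le1,\ |Q(\lambda)|\le1\},\\
\sn_n(\Lambda)=\sup_{P,Q}\ \spl\big(\Lambda\cap\Sigma(P,Q)\big).
\end{gather*}
Here and below $P,Q$ range over the pairs of \emph{linearly independent polynomials with integer coefficients, of degree at most $n$, vanishing at $0$}.

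\begin{theorem}\label{main}
The following conditions are equivalent.
\begin{itemize}
\item[(i)] $\sn_n(\Lambda)<\infty$.
\item[(ii)] Every $f$ satisfying $(H_1)$--$(H_3)$ homogenizes along $(\varepsilon_k)$ at almost every $\omega\in Y^n$.
\item[(iii)] There is $C>0$ such that, for every Borel function $h$ on $Y^n$,
\[
\int_{Y^n}\sup_k\|h\circ\tau^\omega_{\varepsilon_k}\|_{B,\Omega}^2\,d\omega\le C\|h\|^2_{B^2,Y^n},
\]
where $B^2$ is the N-function $t\mapsto B(t)^2$.
\end{itemize}
If they fail, then a Baire generic Borel set $E\subset Y^n$ has the following property. Let $f_0(\xi),f_1(\xi)$ satisfy $(H_2)$, $(H_3)$, and let $f=\chi_Ef_1+(1-\chi_E)f_0$. For almost every $\omega$ and for each $i\in\{0,1\}$, there is a subsequence along which the solutions (weakly) and the minimum values of \eqref{Peps} converge to those of the problem with the homogeneous integrand $f_i$.
\end{theorem}

Condition (i) does not involve $N$, $\Omega$ or $B$. It is of an arithmetic nature: it can be destroyed by translating $\Lambda$ (Remark \ref{arith}). For regularly spaced sequences it reduces to a critical exponent.

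\begin{theorem}\label{exponent}
Let $\alpha_2=1/3$ and $\alpha_n=(n-2)/(n-1)$ for $n\ge3$. Assume that $(\varepsilon_k)$ is decreasing and put $t_k=\varepsilon_k^{-1/\alpha_n}$. The conditions of Theorem \ref{main} hold if $\inf_k(t_{k+1}-t_k)>0$, and fail if $t_{k+1}-t_k\to0$. In particular, for $\varepsilon_k=k^{-\alpha}$ they hold if and only if $\alpha\ge\alpha_n$.
\end{theorem}

To our knowledge both theorems are new even for $N=1$, $n=2$ and quadratic integrands. They recall Rudin's theorem \cite{Ru} on the dependence of translated Riemann sums on the arithmetic of the mesh, but our tools come from the theory of directional maximal operators. In the Euclidean setting these operators are bounded for lacunary sets of directions of finite order \cite{NSW,SS,ASV,PR}. The planar converse was proposed by Bateman \cite{Bat}, after \cite{BK}; a gap was found in \cite{HRS}, and a corrected theorem is proved by Kroc, Lee and Pramanik \cite{KLP}. Lemmas \ref{kakeya} and \ref{euclid} below are variants of those results, and we prove them in the form we need. The Euclidean theory does not decide our question, because for instance $\Lambda=\mathbb N$ has infinite splitting number and yet satisfies (i). The new point is that, for long segments winding around a torus, only the splitting inside a single set $\Sigma(P,Q)$ matters.

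Section 2 contains the notation, the results on traces of measurable functions and the compactness statement for reiterated convergence. Theorems \ref{main} and \ref{exponent} are proved in Section 3. An estimate on integer polynomials is left to the Appendix.

\section{Notation and Preliminaries}

We write $|E|$ for the Lebesgue measure, $e(t)=e^{2\pi\mathrm it}$, $\lambda_k=1/\varepsilon_k$ and $\tau_k^\omega=\tau^\omega_{\varepsilon_k}$. The dyadic parent of a dyadic interval $I$ is $\widehat I$. The constants $c,C>0$ may change from line to line.

If $0\ne\kappa\in(\Z^N)^n$, then $|\sum_i\kappa_i\lambda_k^i|\to\infty$. Hence the Riemann-Lebesgue lemma and uniform approximation give, for every $\omega$,
\begin{equation}\label{RL}
\int_\Omega\Phi(x,\tau^\omega_kx)\,dx\to\iint_{\Omega\times Y^n}\Phi\,dxdy\qquad\text{for all }\Phi\in\mathcal C(\overline\Omega\times Y^n).
\end{equation}

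\subsection{Orlicz-Sobolev spaces}

The Luxemburg norm on a set $X$ of finite measure is $\|v\|_{B,X}=\inf\{t>0:\int_XB(|v|/t)\le1\}$. By convexity,
\begin{equation}\label{modular}
\|v\|_{B,X}\le1+\int_XB(|v|).
\end{equation}
We use the following standard consequences of the $\triangle_2$ conditions, on $\Omega$ and on $\Omega\times Y^n$ (see \cite[Chapter 8]{Ad}). The space $L^B$ is separable and reflexive, its dual is $L^{\widetilde B}$, and smooth compactly supported functions are dense in it. A set is bounded in $L^B$ if and only if $\int B(|v|)$ is bounded on it. The closure $W_0^1L^B(\Omega)$ of $\mathcal C_c^\infty(\Omega)$ in $W^1L^B(\Omega)$ is reflexive, and $\|Dv\|_{B,\Omega}$ is an equivalent norm on it.

\subsection{Splitting numbers and Kakeya sets}

The splitting number is monotone under inclusion, and $2^{\spl(\Theta)}\le\#\Theta$ for $\Theta\neq\emptyset$. It vanishes only if $\#\Theta\le1$. Every bounded interval $I\subset[0,\infty)$ of positive length contains a dyadic interval of length at least $|I|/4$, and therefore
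\begin{equation}\label{gaps}
\spl(\Theta\cap I)\ge m\quad\text{if $\Theta$ meets every subinterval of $I$ of length }2^{-m-2}|I|.
\end{equation}

The set $\Sigma(P,Q)\cap[1,\infty)$ has at most $4n$ components, since $P^2=1$ or $Q^2=1$ at the right endpoint of each of them. Their size is described by the next result, which is proved in the Appendix.

\begin{proposition}\label{length}
Let $\beta=\max\{1/2,n-2\}$. If $L\ge1$ and $[L,L+h]\subset\Sigma(P,Q)$, then $h\le CL^{-1/\beta}$, with $C=C(n)$. Conversely, for every integer $j\ge1$, some $\Sigma(P,Q)$ contains a subinterval of $[j,j+1]$ of length $\frac14(j+1)^{-1/\beta}$.
\end{proposition}

\begin{definition}
Let $\Theta=\{\theta_v:v\in\{0,1\}^m\}$ consist of $2^m$ distinct real numbers, and let $\Theta_w$ be the set of the $\theta_v$ such that $v$ begins with $w$. We call $\Theta$ an $(m,\eta)$-Cantor set if, for all words $w$ of length less than $m$ and $i=0,1$,
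\[
\diam\Theta_{wi}\le\eta\, d_w,\qquad\text{where } d_w=\dist(\Theta_{w0},\Theta_{w1}).
\]
\end{definition}

\begin{lemma}\label{cantor}
Let $r\ge2$ be an integer. A set with splitting number at least $mr$ contains an $(m,2^{2-r})$-Cantor set.
\end{lemma}

\begin{proof}
Take intervals $I_w$ as in the definition, up to depth $mr$. Let $w^*$ be the word obtained by repeating each letter of $w$ exactly $r$ times. For $v\in\{0,1\}^m$ choose a point $\theta_v$ of the set in $I_{v^*}$. Then $\Theta_{w0}\subset I_{(w0)^*}$. This interval has length at most $2^{1-r}|I_{w^*0}|$ and lies in the left half of $I_{w^*0}$, while $\Theta_{w1}$ lies to the right of $I_{w^*0}$. Thus $d_w\ge|I_{w^*0}|/2$ and $\diam\Theta_{w0}\le2^{2-r}d_w$. The estimate for $\Theta_{w1}$ is symmetric.
\end{proof}

In the next lemma, the use of critical percolation and the logarithmic gain near a fixed line are ideas of Bateman and Katz \cite{BK}.

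\begin{lemma}\label{kakeya}
For every $\delta\in(0,1)$ there are $m\ge1$ and $\eta>0$ with the following property. If $\Theta\subset[-2,2]$ is an $(m,\eta)$-Cantor set, there are Borel sets $E,G\subset[-3,3]^2$ such that $|E|<\delta|G|$ and, for each $p\in G$, some $\theta\in\Theta$ satisfies
\[
p+t(1,\theta)\in E\qquad\text{whenever }\delta\le|t|\le1.
\]
\end{lemma}

\begin{proof}
Put $\eta=2^{-m}m^{-3}$, with $m$ to be chosen. For the words $w$ of length less than $m$, let $\phi_w$ be independent random variables, uniformly distributed on $\T$. Let $J_0=[0,\frac12)$ and $J_1=[\frac12,1)$ be the two halves of $\T$. Define $K$ as the set of the $(s,z)\in\R^2$ for which there is $v\in\{0,1\}^m$ with
\begin{equation}\label{select}
\phi_w+\frac{z-s\theta_v}{4d_w}\in J_i\qquad\text{for every prefix $wi$ of }v.
\end{equation}
Since \eqref{select} depends on $(s,z)$ only through $z-s\theta_v$, the set $K$ is a union of lines with slopes in $\Theta$.

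Fix $(s,z)$ with $|s|\le2$. Choose $\bar\theta_{wi}\in\Theta_{wi}$ with $|\bar\theta_{w0}-\bar\theta_{w1}|=d_w$. Call the edge from $w$ to $wi$ open if $\phi_w+(z-s\bar\theta_{wi})/(4d_w)\in J_i$. Replacing $\theta_v$ by $\bar\theta_{wi}$ moves the point in \eqref{select} by at most $\eta/2$, so it changes that condition with probability at most $\eta$. There are $m2^m$ conditions. Consequently
\[
\big|\mathbb P\big((s,z)\in K\big)-q_m\big|\le m^{-2},
\]
where $q_m$ is the probability that some path from the root to a leaf is open.

Each of the two edges leaving a vertex is open with probability $1/2$, and both are open with probability $a=|s|/4\le1/2$. Different vertices are independent. Hence $q_0=1$ and $q_{j+1}=q_j-aq_j^2$. It follows that $1/q_{j+1}-1/q_j=a/(1-aq_j)\in[a,2a]$, and
\[
\frac1{1+m|s|/2}\le q_m\le\frac1{1+m|s|/4}.
\]
The sets $G=K\cap([0,\delta/2]\times[0,1])$ and $E=K\cap\{\delta/2\le|s|\le2,\ |z|\le3\}$ have the required property concerning segments. By Fubini's theorem,
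\[
\mathbb E|G|\ge\frac2m\log\Big(1+\frac{m\delta}4\Big)-\frac1{m^2},\qquad
\mathbb E|E|\le\frac{48}m\log\frac4\delta+\frac{24}{m^2}.
\]
If $m$ is large in terms of $\delta$, then $\mathbb E(\delta|G|-|E|)>0$, and some realization works.
\end{proof}

\subsection{Traces of measurable functions}

For a Borel function $h$ on $Y^n$, bounded or nonnegative, let
\[
A_kh(\omega)=\frac1{|\Omega|}\int_\Omega h(\tau_k^\omega x)\,dx.
\]
The operator $A_k$ is an average of translations. It therefore respects equality almost everywhere and is a contraction of $L^1(Y^n)$. This subsection proves the following alternative.

\begin{proposition}\label{maximal}
If $\sn_n(\Lambda)<\infty$, then $\big\|\sup_kA_k|h|\big\|_{L^2(Y^n)}\le C\|h\|_{L^2(Y^n)}$ for all $h\in L^2(Y^n)$.
\end{proposition}

\begin{proposition}\label{sweep}
If $\sn_n(\Lambda)=\infty$, then the Borel sets $E\subset Y^n$ such that
\[
\limsup_kA_k\chi_E=1\quad\text{and}\quad\liminf_kA_k\chi_E=0\qquad\text{a.e. in }Y^n
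\]
form a residual set for the complete metric $|E\triangle E'|$.
\end{proposition}

We begin on $\T^n$, which corresponds to $N=1$. Put $\gamma(\lambda)=(\lambda,\dots,\lambda^n)$ and $P_\kappa(\lambda)=\kappa\cdot\gamma(\lambda)$ for $\kappa\in\Z^n$. Fix $R$ with $\Omega\subset(-R,R)^N$, and an even Schwartz function $\varphi\ge0$ such that $\varphi\ge1$ on $[-R,R]$ and $\widehat\varphi$ is supported in $[-\frac12,\frac12]$. The operator
\[
T_\lambda h(y)=\int_\R h(y+t\gamma(\lambda))\varphi(t)\,dt
\]
multiplies the Fourier coefficient $\widehat h(\kappa)$ by $\widehat\varphi(P_\kappa(\lambda))$. For $\zeta\in\R^n$ let
\[
M_\zeta h(y)=\sup_{r>0}\frac1{2r}\int_{-r}^r|h(y+t\zeta)|\,dt.
\]
Wiener's maximal theorem \cite{Wi} gives $\|M_\zeta h\|_2\le C\|h\|_2$, with an absolute constant.

To a dyadic interval $I$ we attach two sets of frequencies,
\begin{align*}
\mathcal L(I)&=\{\kappa\in\Z^n:|P_\kappa|\le1\text{ on }\widehat I\,\},\\
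\mathcal E(I)&=\{\kappa\in\Z^n\setminus\mathcal L(I):|P_\kappa(\lambda)|\le1/2\text{ for some }\lambda\in I\}.
\end{align*}
For $\lambda\in I$, the operator $T_\lambda$ annihilates all frequencies outside $\mathcal L(I)\cup\mathcal E(I)$. We denote by $h_I$ the part of the Fourier series of $h$ with frequencies in $\mathcal E(I)$.

\begin{lemma}\label{overlap}
If $\mathcal I$ is a family of pairwise disjoint dyadic intervals, then $\sum_{I\in\mathcal I}\|h_I\|_2^2\le C(n)\|h\|_2^2$.
\end{lemma}

\begin{proof}
We bound the number of $I\in\mathcal I$ such that $\mathcal E(I)$ contains a given $\kappa$, necessarily nonzero. The set $\{|P_\kappa|\le1\}$ consists of at most $2n$ compact intervals. If $\kappa\in\mathcal E(I)$, take $\lambda\in I$ with $|P_\kappa(\lambda)|\le1/2$, and let $J$ be the component containing $\lambda$. Markov's inequality gives $|P_\kappa'|\le2n^2/|J|$ on $J$, so that $\dist(\lambda,\partial J)\ge|J|/(4n^2)$. Since $\widehat I\not\subset J$, we obtain $|I|\ge|J|/(8n^2)$. At most $8n^2+2$ disjoint intervals this long can meet $J$. Parseval's identity ends the proof.
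\end{proof}

The proof of the next lemma follows the scheme of \cite{NSW,ASV}.

\begin{lemma}\label{euclid}
For every integer $s\ge0$ there is $K_s=K_s(n,\varphi)$ such that
\[
\big\|\max_{\lambda\in\Theta}|T_\lambda h|\big\|_2\le K_s\|h\|_2
\]
for all $h\in L^2(\T^n)$ and all finite nonempty $\Theta\subset[1,\infty)$ with $\spl(\Theta)\le s$.
\end{lemma}

\begin{proof}
We may assume that $h$ is a trigonometric polynomial. We argue by induction, starting from $K_0=\|\varphi\|_1$. Let $\spl(\Theta)=s\ge1$. Two dyadic intervals $I$ with $\spl(\Theta\cap I)=s$ cannot be disjoint. Indeed, each contains the root of a tree of depth $s$, and the smallest dyadic interval containing both would be the root of a tree of depth $s+1$. These intervals are thus nested, and as $\Theta$ is finite they contain a common point $\lambda_0\in\Theta$.

Let $\mathcal I$ consist of the maximal dyadic intervals which meet $\Theta$ and do not contain $\lambda_0$. They are disjoint and cover $\Theta\setminus\{\lambda_0\}$. Each $I\in\mathcal I$ satisfies $\lambda_0\in\widehat I$ and $\spl(\Theta\cap I)\le s-1$.

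Write $\gamma(\lambda)=\sum_{i=0}^n(\lambda-\lambda_0)^i\gamma_i$, fix $I\in\mathcal I$ and put $r=|\widehat I|$. By the equivalence of norms on polynomials of degree at most $n$, there is $C_0=C_0(n)$ such that $|r^i\kappa\cdot\gamma_i|\le C_0$ for all $\kappa\in\mathcal L(I)$ and all $i$. Fix an even Schwartz function $\psi$ with $0\le\widehat\psi\le1$ and $\widehat\psi=1$ on $[-C_0,C_0]$. Let $S_I$ be the operator with multiplier $\prod_{i=0}^n\widehat\psi(r^i\kappa\cdot\gamma_i)$. This multiplier equals $1$ on $\mathcal L(I)$, so for $\lambda\in I$
\begin{equation}\label{dec1}
T_\lambda h=T_\lambda S_Ih+T_\lambda(h_I-S_Ih_I).
\end{equation}
With $\rho=(\lambda-\lambda_0)/r\in[-1,1]$ we have
\begin{gather*}
T_\lambda S_Ih(y)=\int_{\R^{n+1}}h\Big(y+\sum_it_ir^i\gamma_i\Big)\Psi(t_0,\dots,t_n)\,dt_0\cdots dt_n,\\
\Psi(t_0,\dots,t_n)=\int_\R\varphi(t)\prod_i\psi(t_i-t\rho^i)\,dt.
\end{gather*}
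From $|\psi(t_i-t\rho^i)|\le C(1+|t|)^2(1+|t_i|)^{-2}$ we get $|\Psi|\le C\prod_i(1+|t_i|)^{-2}$. Therefore $|T_\lambda S_Ih|\le CM_{\gamma_0}\cdots M_{\gamma_n}h$, a bound independent of $I$ and of $\lambda\in I$. By \eqref{dec1}, the induction hypothesis and Lemma \ref{overlap},
\[
\big\|\max_{\Theta}|T_\lambda h|\big\|_2\le\|T_{\lambda_0}h\|_2+C\|h\|_2+K_{s-1}\Big(\sum_{I\in\mathcal I}\|h_I\|_2^2\Big)^{1/2}\le C(1+K_{s-1})\|h\|_2,
\]
which closes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{maximal}]
Let $s=\sn_n(\Lambda)$, let $\Theta\subset\Lambda$ be finite, and let $h$ be a trigonometric polynomial on $\T^n$. We bound $\max_\Theta|T_\lambda h|$ in $L^2$ independently of $\Theta$. By Lemma \ref{euclid} we may assume that $\spl(\Theta)>s$.

Let $\mathcal I$ consist of the maximal dyadic intervals $I$ which meet $\Theta$ and satisfy $\spl(\Theta\cap I)\le s$. They are disjoint and cover $\Theta$. For $I\in\mathcal I$ we have $\spl(\Theta\cap\widehat I)>s$, so $\widehat I$ is not contained in any $\Sigma(P,Q)$. This means that \emph{$\mathcal L(I)$ does not contain two linearly independent vectors}. Hence, if $\mathcal D$ is a set of representatives of the primitive vectors of $\Z^n$ up to sign, then $\mathcal L(I)\subset\Z\ell_I$ for some $\ell_I\in\mathcal D$.

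For $\ell\in\mathcal D$, let $h^\ell$ be the part of $h$ with frequencies in $\Z\ell\setminus\{0\}$. Let $h_I'$ be the part with frequencies in $\mathcal E(I)\setminus\Z\ell_I$. For $\lambda\in I$,
\begin{equation}\label{dec2}
T_\lambda h=\widehat\varphi(0)\widehat h(0)+T_\lambda h^{\ell_I}+T_\lambda h_I'.
\end{equation}
We can write $h^\ell(y)=H_\ell(\ell\cdot y)$ with $H_\ell$ a trigonometric polynomial on $\T$. If $M$ is the Hardy-Littlewood operator on $\T$, then for \emph{every} real $\lambda$
\[
|T_\lambda h^\ell(y)|=\Big|\int_\R H_\ell\big(\ell\cdot y+tP_\ell(\lambda)\big)\varphi(t)\,dt\Big|\le C(MH_\ell)(\ell\cdot y).
\]
The map $y\mapsto\ell\cdot y$ preserves measure, and the functions $h^\ell$ are mutually orthogonal. Thus \eqref{dec2} and Lemmas \ref{euclid} and \ref{overlap} give
\[
\big\|\max_\Theta|T_\lambda h|\big\|_2^2\le C|\widehat h(0)|^2+C\sum_{\ell\in\mathcal D}\|h^\ell\|_2^2+CK_s^2\sum_{I\in\mathcal I}\|h_I\|_2^2\le C(1+K_s^2)\|h\|_2^2.
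\]
By density and monotone convergence, $T_*h=\sup_{\lambda\in\Lambda}T_\lambda|h|$ is bounded on $L^2(\T^n)$.

For general $N$, identify $Y^n$ with $(\T^n)^N$, the $j$-th factor collecting the $j$-th coordinates of $y_1,\dots,y_n$. Let a superscript $(j)$ indicate the action on that factor. Since $\chi_\Omega(x)\le\prod_j\varphi(x_j)$,
\[
|\Omega|\,A_k|h|\le T^{(1)}_{\lambda_k}\cdots T^{(N)}_{\lambda_k}|h|\le T_*^{(1)}\cdots T_*^{(N)}h,
\]
and the statement follows from Fubini's theorem.
\end{proof}

\begin{corollary}\label{admissible}
Let $\sn_n(\Lambda)<\infty$ and let $h$ be a bounded Borel function on $Y^n$. For almost every $\omega$ we have, for all $\Phi\in\mathcal C(\overline\Omega\times Y^n)$,
\[
\int_\Omega h(\tau_k^\omega x)\Phi(x,\tau_k^\omega x)\,dx\to\iint_{\Omega\times Y^n}h(y)\Phi(x,y)\,dxdy.
\]
\end{corollary}

\begin{proof}
Take continuous $h_j$ with $\|h-h_j\|_2\le2^{-j}$. By Proposition \ref{maximal}, $\sup_kA_k|h-h_j|(\omega)\to0$ as $j\to\infty$ for almost every $\omega$. For such $\omega$, apply \eqref{RL} to $h_j\Phi$ and let $j\to\infty$.
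\end{proof}

\begin{proof}[Proof of Proposition \ref{sweep}]
\emph{Step 1.} We claim that for all $j\ge1$ and $\delta\in(0,1)$ there are Borel sets $E,G\subset Y^n$ such that
\begin{equation}\label{step1}
|E|<\delta|G|,\qquad\sup_{k\ge j}A_k\chi_E\ge1-\delta\quad\text{on }G.
\end{equation}
Let $\delta'>0$ be small and let $m,\eta$ be associated with $\delta'$ by Lemma \ref{kakeya}. Choose $d$ with $2^d\ge4n+j$, and $0<\eta'<\min\{\eta,1\}/2$ with $\big(\frac{1+2\eta'}{1-2\eta'}\big)^{4n}\le2$. By Lemma \ref{cantor}, some $\Lambda\cap\Sigma(P,Q)$ contains an $(m+d,\eta')$-Cantor set $\Theta$. As $P$ and $Q$ are independent,
\[
U(\lambda)=P(\lambda)\,Q(\lambda)\,(PQ'-P'Q)(\lambda)\prod_{k<j}(\lambda-\lambda_k)
\]
is a nonzero polynomial, of degree less than $2^d$.

For each word $w$ of length $d$ choose $a_w\in\Theta_w$. The Cantor property gives $\diam\Theta_w\le\eta'|a_w-a_{w'}|$ for $w'\ne w$. Hence the $2^d$ open discs of $\mathbb C$ with centres $a_w$ and radii $\diam\Theta_w/(2\eta')$ are disjoint. Fix $w$ whose disc contains no root of $U$. Then $\Theta_w\subset\{\lambda_k:k\ge j\}$. Moreover, if $z$ is a root of $U$ and $\lambda$ is in the convex hull $J$ of $\Theta_w$, then
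\[
\Big|\frac{\lambda-z}{a_w-z}-1\Big|\le2\eta'.
\]
Exchanging $P$ and $Q$ if necessary, assume that $|Q(a_w)|\le|P(a_w)|$, and put $\theta=Q/P$. Each of $P$, $\theta$, $\theta'$ is a constant times a product of at most $4n$ factors $(\lambda-z)^{\pm1}$. So on $J$ it does not vanish, and its modulus varies by a factor at most $2$. Consequently $\theta(\Theta_w)$ is an $(m,\eta)$-Cantor set in $[-2,2]$, and $b/2\le|P|\le b$ on $\Theta_w$ for some $b\in(0,1]$.

Apply Lemma \ref{kakeya} to $\theta(\Theta_w)$ and dilate the resulting sets by the factor $Rb$. We obtain $E_1,G_1\subset[-3R,3R]^2$ with $|E_1|<\delta'|G_1|$. For each $p\in G_1$ there is $\lambda\in\Theta_w$ such that
\[
p+x_1\big(P(\lambda),Q(\lambda)\big)\in E_1\qquad\text{whenever }2R\delta'\le|x_1|\le R.
\]
Let $E_2,G_2$ be their projections on $\T^2$. Then $|E_2|\le|E_1|$ and $|G_2|\ge(6R+1)^{-2}|G_1|$.

Write $P=P_\kappa$ and $Q=P_{\kappa'}$. Define $\Pi:Y^n\to\T^2$ by $\Pi y=(\kappa\cdot y^{(1)},\kappa'\cdot y^{(1)})$, where $y^{(1)}\in\T^n$ collects the first coordinates of $y_1,\dots,y_n$. This homomorphism is surjective, hence measure preserving, and
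\[
\Pi(\tau_k^\omega x)=\Pi\omega+x_1\big(P(\lambda_k),Q(\lambda_k)\big).
\]
The sets $E=\Pi^{-1}E_2$ and $G=\Pi^{-1}G_2$ satisfy $|E|<C\delta'|G|$ and $\sup_{k\ge j}A_k\chi_E\ge1-C\delta'$ on $G$, with $C=C(\Omega,R)$. This proves \eqref{step1}.

\emph{Step 2.} We use random translations, as in \cite{St}. Let $\nu=\lceil|G|^{-1}\log(1/\delta)\rceil$. The expected measure of the set left uncovered by $\nu$ independent uniform translates of $G$ is $(1-|G|)^\nu\le\delta$. Fix translations which leave at most this measure uncovered, and let $E'$ be the union of the corresponding translates of $E$. Since $A_k$ commutes with translations,
\begin{equation}\label{step2}
|E'|\le\delta\big(1+\log(1/\delta)\big),\qquad\int_{Y^n}\sup_{k\ge j}A_k\chi_{E'}\,d\omega\ge(1-\delta)^2.
\end{equation}

\emph{Step 3.} We conclude with a category argument, as in \cite{dJR}. Let $\mathcal U_j$ be the family of the sets $E$ with $\int\sup_{k\ge j}A_k\chi_E\,d\omega>1-1/j$. This integral is the supremum over $l$ of the continuous functionals $E\mapsto\int\max_{j\le k\le l}A_k\chi_E\,d\omega$, so $\mathcal U_j$ is open. It is dense, because we can add to any set the set $E'$ of \eqref{step2}, with $\delta$ arbitrarily small. If $E\in\bigcap_j\mathcal U_j$, then $\limsup_kA_k\chi_E=1$ almost everywhere. Complementation is an isometry, so for a residual family of sets both $E$ and $Y^n\setminus E$ belong to $\bigcap_j\mathcal U_j$.
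\end{proof}

\subsection{Reiterated convergence in Orlicz spaces}

In this subsection $\omega$ and $(\varepsilon_k)$ are arbitrary. The results are essentially those of \cite{AB,FNZ}. We include short proofs which cover $n$ scales in the Orlicz setting.

\begin{definition}\label{defreit}
A bounded sequence $(w_k)$ in $L^B(\Omega)^N$ converges reiteratively (at $\omega$) to $w\in L^B(\Omega\times Y^n)^N$ if
\[
\int_\Omega w_k\cdot\Phi(x,\tau_k^\omega x)\,dx\to\iint_{\Omega\times Y^n}w\cdot\Phi\,dxdy\qquad\text{for all }\Phi\in L^{\widetilde B}(\Omega;\mathcal C(Y^n))^N.
\]
\end{definition}

By density it is enough to consider $\Phi\in\mathcal C(\overline\Omega\times Y^n)^N$. Let $F_0^\infty$ be the set of the elements of $\F$ whose components are smooth and compactly supported in $x$. Let $\mathcal V$ be the space of the fields $w\in L^B(\Omega\times Y^n)^N$ whose Fourier coefficients in $y$ satisfy the following two conditions. First, $\widehat w(\cdot,0)$ is the gradient of a function in $W^1_0L^B(\Omega)$. Second, if $\kappa_i$ is the last nonzero block of $\kappa\in(\Z^N)^n$, then $\widehat w(x,\kappa)\in\mathbb C\kappa_i$ for almost every $x$.

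\begin{lemma}\label{density}
The map $\D$ is a bijection from $\F$ onto $\mathcal V$, and $\mathcal V$ is the closure of $\D F_0^\infty$ in $L^B(\Omega\times Y^n)^N$.
\end{lemma}

\begin{proof}
By the Poincar\'e-Wirtinger inequality in $W^{1,1}(Y)$, the space $\F$ is complete for the norm $\|Dv_0\|_B+\sum_i\|D_{y_i}v_i\|_B$. Averaging $\D v$ over $y_{i+1},\dots,y_n$ gives $Dv_0+\dots+D_{y_i}v_i$, so this norm is equivalent to $\|\D v\|_B$. Thus $\D$ is injective and has closed range. The range is contained in $\mathcal V$, because the coefficient of $\D v$ at $\kappa$ as above is $2\pi\mathrm i\,\widehat v_i(x,\kappa)\kappa_i$.

Conversely, every $w\in\mathcal V$ is the limit in $L^B$ of its Fej\'er means in $y$. These are finite sums of a gradient $Dv_0$ and of terms $a_\kappa(x)e(\kappa\cdot y)\kappa_i$, with $a_\kappa\in L^B(\Omega;\mathbb C)$. Approximating $v_0$ and $a_\kappa$ by functions in $\mathcal C_c^\infty(\Omega)$ and taking real parts, we obtain elements of $\D F_0^\infty$.
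\end{proof}

\begin{proposition}\label{compact}
If $(z_k)$ is bounded in $W^1_0L^B(\Omega)$, there are $v\in\F$ and a subsequence such that $z_k\rightharpoonup v_0$ weakly and $Dz_k\rightharpoonup\D v$ reiteratively.
\end{proposition}

\begin{proof}
Along a subsequence, $z_k\rightharpoonup v_0$, and the functionals $\Phi\mapsto\int_\Omega Dz_k\cdot\Phi(x,\tau_k^\omega x)\,dx$ converge pointwise on the separable space $\mathcal C(\overline\Omega\times Y^n)^N$. By Young's inequality and \eqref{RL}, the modulus of the limit is at most $C+\iint\widetilde B(|\Phi|)$. The limit is therefore continuous for the norm of $L^{\widetilde B}$, and is represented by some $w\in L^B(\Omega\times Y^n)^N$. Test functions independent of $y$ give $\widehat w(\cdot,0)=Dv_0$.

Let $\kappa_i$ be the last nonzero block of $\kappa$, let $\phi\in\mathcal C_c^\infty(\Omega)$, and put $\phi_k(x)=\phi(x)e(-\kappa\cdot\tau_k^\omega x)$. Then $\varepsilon_k^iD\phi_k=-2\pi\mathrm i\,\phi_k\kappa_i+O(\varepsilon_k)$ uniformly. Multiply the identities
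\[
\int_\Omega(\partial_az_k\,\partial_b\phi_k-\partial_bz_k\,\partial_a\phi_k)\,dx=0,\qquad1\le a,b\le N,
\]
by $\varepsilon_k^i$ and pass to the limit. We find $\widehat w_a(\cdot,\kappa)\kappa_{i,b}=\widehat w_b(\cdot,\kappa)\kappa_{i,a}$. Hence $w\in\mathcal V$, and Lemma \ref{density} applies.
\end{proof}

\section{Homogenization of integral energies with measurable integrands}

By Young's inequality, $|g\cdot\xi|\le\frac{c_1}2B(|\xi|)+\frac{c_1}2\widetilde B(2|g|/c_1)$. Together with $(H_3)$, this shows that the functionals in \eqref{Peps} and \eqref{Plim} are coercive, uniformly in $\varepsilon$ and $\omega$. They are strictly convex and bounded on bounded sets, hence continuous. Both problems thus have unique solutions, and the solutions and the minimum values of \eqref{Peps} are bounded uniformly in $\varepsilon$ and $\omega$.

Let $f^*(y,\zeta)=\sup_{\xi\in\mathbb Q^N}(\xi\cdot\zeta-f(y,\xi))$ be the conjugate of $f$. It is Borel in $y$, and $-c_2\le f^*(y,\zeta)\le c_1\widetilde B(|\zeta|/c_1)$. By convexity, $f(y,\cdot)$ and $f^*(y,\cdot)$ are Lipschitz on bounded sets, uniformly in $y$.

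The next statement reduces homogenization to countably many mean value properties. Its proof is the usual two-scale argument, with convex duality for the lower bound.

\begin{proposition}\label{criterion}
Fix $\omega$, and let $f,\bar f$ satisfy $(H_1)$--$(H_3)$. Assume that
\begin{equation}\label{mean}
\int_\Omega h(\tau_k^\omega x,\xi)\Phi(x,\tau_k^\omega x)\,dx\to\iint_{\Omega\times Y^n}\bar h(y,\xi)\Phi(x,y)\,dxdy
\end{equation}
for $(h,\bar h)=(f,\bar f)$ and for $(h,\bar h)=(f^*,\bar f^*)$, for all $\xi\in\mathbb Q^N$ and all $\Phi\in\mathcal C(\overline\Omega\times Y^n)$. Then, for every load, (a)--(c) hold with $\bar f$ in place of $f$ in \eqref{Plim}.
\end{proposition}

\begin{proof}
Let $\sigma\in\mathcal C(\overline\Omega\times Y^n)^N$. Take a finite continuous partition of unity $(\chi_j)$ on the range of $\sigma$, subordinate to balls of radius $\delta\le1$ with centres $\xi_j\in\mathbb Q^N$. Then $|h(y,\sigma)-\sum_j\chi_j(\sigma)h(y,\xi_j)|\le C\delta$, and the same is true for $\bar h$. Applying \eqref{mean} with $\Phi=\chi_j(\sigma)$ and letting $\delta\to0$, we get
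\begin{equation}\label{compose}
\int_\Omega h\big(\tau_k^\omega x,\sigma(x,\tau_k^\omega x)\big)\,dx\to\iint_{\Omega\times Y^n}\bar h(y,\sigma)\,dxdy.
\end{equation}

Let $\mu_k$ and $\mu$ be the minimum values of the two problems. For $\psi\in F_0^\infty$, put $\phi_k(x)=\psi_0(x)+\sum_{i=1}^n\varepsilon_k^i\psi_i(x,\tau_k^\omega x)$. Then $D\phi_k=\D\psi(x,\tau_k^\omega x)+O(\varepsilon_k)$ uniformly, and $D\phi_k\rightharpoonup D\psi_0$ weakly$^*$ in $L^\infty$. Using $\phi_k$ as a competitor in \eqref{Peps}, we deduce from \eqref{compose} that
\[
\limsup_k\mu_k\le\iint_{\Omega\times Y^n}\big(\bar f(y,\D\psi)-g\cdot\D\psi\big)\,dxdy.
\]
By Lemma \ref{density}, $\limsup_k\mu_k\le\mu$.

By Proposition \ref{compact}, every subsequence has a further subsequence along which $u_{\varepsilon_k}\rightharpoonup v_0$ weakly and $Du_{\varepsilon_k}\rightharpoonup\D v$ reiteratively, for some $v\in\F$. Along it, the inequality $f(y,\xi)\ge\xi\cdot\sigma-f^*(y,\sigma)$ and \eqref{compose} give
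\begin{equation}\label{lower}
\liminf_k\int_\Omega f(\tau_k^\omega x,Du_{\varepsilon_k})\,dx\ge\iint_{\Omega\times Y^n}\big(\D v\cdot\sigma-\bar f^*(y,\sigma)\big)\,dxdy
\end{equation}
for continuous $\sigma$. By dominated convergence, \eqref{lower} extends to bounded measurable $\sigma$. Enumerate $\mathbb Q^N$ as $(\zeta_j)$. For each $l$, a suitable simple function $\sigma$ makes the last integrand equal to $\max_{j\le l}(\D v\cdot\zeta_j-\bar f^*(y,\zeta_j))$, and this increases to $\bar f(y,\D v)$ as $l\to\infty$. Hence
\[
\mu\ge\liminf_k\mu_k\ge\iint_{\Omega\times Y^n}\big(\bar f(y,\D v)-g\cdot\D v\big)\,dxdy\ge\mu.
\]
So $v$ is the unique solution of the limit problem, and (a)--(c) hold for the whole sequence.
\end{proof}

\subsection{Proofs of Theorems \ref{main} and \ref{exponent}}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (i). Apply Corollary \ref{admissible} to the countably many bounded functions $f(\cdot,\xi)$ and $f^*(\cdot,\xi)$, $\xi\in\mathbb Q^N$. For almost every $\omega$ we obtain \eqref{mean} with $\bar f=f$, and Proposition \ref{criterion} gives (ii).

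To prove (iii) we may assume, by homogeneity, that $\|h\|_{B^2,Y^n}=1$. Then $\|B(|h|)\|_{L^2(Y^n)}\le1$. By \eqref{modular},
\[
\|h\circ\tau_k^\omega\|_{B,\Omega}\le1+|\Omega|\,A_k\big(B(|h|)\big)(\omega),
\]
and (iii) follows from Proposition \ref{maximal}.

Assume now that (i) fails. Let $E$ be any set as in Proposition \ref{sweep}, and let $f=\chi_Ef_1+(1-\chi_E)f_0$, so that $f^*=\chi_Ef_1^*+(1-\chi_E)f_0^*$. For almost every $\omega$ there is a subsequence along which $\chi_E\circ\tau_k^\omega\to1$ in $L^1(\Omega)$. Along it, \eqref{RL} yields \eqref{mean} with $\bar f=f_1$, and Proposition \ref{criterion} applies. By Jensen's inequality, the solution of the limit problem is $(u_0,0,\dots,0)$, where $u_0$ minimizes $\int_\Omega(f_1(Dv)-g\cdot Dv)\,dx$. Along another subsequence $\chi_E\circ\tau_k^\omega\to0$, and the same holds with $f_0$. This is the last assertion of the theorem.

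In particular, take $f_0(\xi)=B(|\xi|)+\sqrt{1+|\xi|^2}$, $f_1=2f_0$ and $g=0$. For almost every $\omega$ the minimum values accumulate both at $|\Omega|$ and at $2|\Omega|$, so (ii) fails. Finally, $\sup_k\|\chi_E\circ\tau_k^\omega\|_{B,\Omega}=\|1\|_{B,\Omega}$ for almost every $\omega$. Residual sets are dense, so $|E|$, and with it $\|\chi_E\|_{B^2,Y^n}$, can be taken arbitrarily small. Hence (iii) fails too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponent}]
With $\beta$ as in Proposition \ref{length}, we have $1/\alpha_n=1+1/\beta$ and $t_k=\lambda_k^{1+1/\beta}$. By that proposition, $\lambda\mapsto\lambda^{1+1/\beta}$ maps each of the at most $4n$ components of $\Sigma(P,Q)\cap[1,\infty)$ onto an interval of length at most $C(n)$. If $\inf_k(t_{k+1}-t_k)>0$, the cardinality of $\Lambda\cap\Sigma(P,Q)$ is therefore bounded independently of $P,Q$, and $\sn_n(\Lambda)<\infty$.

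Suppose that $t_{k+1}-t_k\to0$. Since $t_{k+1}-t_k\ge\lambda_k^{1/\beta}(\lambda_{k+1}-\lambda_k)$, the gaps of $\Lambda$ which meet $[j,j+1]$ have length $o(j^{-1/\beta})$ as $j\to\infty$. The second part of Proposition \ref{length} and \eqref{gaps} give $\sn_n(\Lambda)=\infty$. For $\varepsilon_k=k^{-\alpha}$ we have $t_k=k^{\alpha/\alpha_n}$, and the last statement follows.
\end{proof}

Thus there is no almost everywhere theorem for the continuous limit $\varepsilon\to0$. Convergence in the mean, on the other hand, always holds.

\begin{corollary}
Under $(H_1)$--$(H_3)$, the minimum value in \eqref{Peps}, as a function of $\omega$, converges in $L^1(Y^n)$ to the minimum value in \eqref{Plim} as $\varepsilon\to0$.
\end{corollary}

\begin{proof}
These functions are uniformly bounded. They are Borel, since the infimum can be taken over a countable dense set. Every sequence $\varepsilon_k\to0$ has a subsequence satisfying the first condition of Theorem \ref{exponent}, and along it dominated convergence applies.
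\end{proof}

\begin{remark}\label{arith}\rm
Condition (i) cannot be expressed in terms of the gaps of $\Lambda$ alone. Let $\Lambda$ be the union of the clusters $\{L+iL^{-3}:1\le i\le\sqrt L\}$, $L=4^j$, $j\ge3$. Then
\[
\sn_2(\Lambda)<\infty,\qquad\sn_2(\Lambda+\sqrt2)=\infty.
\]
Indeed, given $L$, one of $P,Q$ has the form $\lambda(a(\lambda-L)+b)$ with integers $a,b$ and $b\ne0$. If its modulus is at most $1$ at two points of the cluster, then $L^{5/2}/2\le|a|\le2L^2$, which is impossible. By Proposition \ref{length}, $\Sigma(P,Q)$ meets a bounded number of clusters, and the first assertion follows.

For the second, take two consecutive convergents $b/a$ of $\sqrt2$ with $4L\le a\le36L$. On the translated cluster, the two independent polynomials $\lambda(a(\lambda-L)-b)$ have modulus at most $2L\big((4L)^{-1}+36L^{-3/2}\big)$. This is less than $1$ for large $L$, and \eqref{gaps} applies.
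\end{remark}

\begin{remark}\rm
Compared with \eqref{false}, some loss of integrability in (iii) is unavoidable. Let $N=1$, $n=2$, $\Omega=(0,1)$ and $\varepsilon_k=1/k$. Denote the distance to $\Z$ by $|\cdot|_\T$, and for a large integer $L$ put $E=\{|y_1|_\T\le L^{-2},\ |y_2|_\T\le2/L\}$. If $k\le L$ and $|\omega_2-k\omega_1|_\T\le1/L$, the identity
\[
\omega_2+k^2x=(\omega_2-k\omega_1)+k(\omega_1+kx)
\]
shows that $A_k\chi_E(\omega)\ge2L^{-2}$. These $L$ events are pairwise independent and have probability $2/L$, so their union has probability at least $1/2$. Let $h=a\chi_E$ with $B(a)^q|E|=1$, so that $\|h\|_{B^q,Y^2}=1$. As $|E|=8L^{-3}$, on that union we have $\sup_kA_k(B(h))\ge cL^{3/q-2}$. Hence $B^2$ cannot be replaced by $B^q$ with $1\le q<3/2$. We do not know the best exponent in $[3/2,2]$.
\end{remark}

\section{Appendix}

It remains to prove Proposition \ref{length}. Lower bounds for integer polynomials by means of resultants and discriminants are classical in Diophantine approximation (see \cite{Bu}), and we only need elementary instances of them.

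\medskip
\begin{proof}[Proof of Proposition \ref{length}]
Let $h>0$ and let $\|\cdot\|$ be the supremum norm on $[L,L+h]$. All polynomials below are nonzero, have integer coefficients and have degree at most $n$. The constants depend only on $n$. The coefficients of $\tilde r(t)=r(L+ht)$ are bounded by $C\|r\|$. We have the following estimates.
\begin{itemize}
\item[(1)] $\|rs\|\ge c\|r\|\|s\|$, by compactness of the unit sphere in the space of real polynomials of degree at most $n$ on $[0,1]$.
\item[(2)] If $r$ has degree $l$, then $\|r\|\ge ch^l$, as the leading coefficient of $\tilde r$ shows.
\item[(3)] If $r,s$ are linear and independent, then $\|r\|\|s\|\ge ch$. Indeed, the determinant of the coefficients of $\tilde r,\tilde s$ is a nonzero integer multiple of $h$.
\item[(4)] If $r$ is irreducible of degree $l\ge2$, then $\|r\|\ge ch^{l/2}$. Indeed, the discriminant of $\tilde r$ is a nonzero integer multiple of $h^{l(l-1)}$, and is a form of degree $2l-2$ in the coefficients.
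\end{itemize}
By (2) applied to $P$ we have $h\le C$. Shortening the interval by a bounded factor, we may assume that $h\le1$. Put $d=n-1$, $p=P/\lambda$ and $q=Q/\lambda$. These polynomials have degree at most $d$ and satisfy $\|p\|,\|q\|\le1/L$.

Factor $p$ in $\Z[\lambda]$. If $\deg p<d$, or if $p$ has an irreducible factor of degree at least $2$, or two independent linear factors, then (1)--(4) give $\|p\|\ge ch^{d-1}$. The same is true for $q$. In the remaining case $p=ar^d$ and $q=bs^d$, with nonzero integers $a,b$ and independent linear polynomials $r,s$. Then (3) gives $\|p\|\|q\|\ge ch^d$. In every case
\[
1/L\ge c\,h^{\max\{d-1,\,d/2\}}=c\,h^\beta,
\]
which is the first assertion.

For the converse, put $t=\lambda-j$. If $n\ge3$, take
\[
P=\lambda t^{n-2},\qquad Q=\lambda t^{n-1},\qquad0\le t\le(j+1)^{-1/(n-2)}.
\]
If $n=2$, put $a=2(j+1)$ and take
\[
P=\lambda(at-1),\qquad Q=\lambda t,\qquad a^{-1}\le t\le a^{-1}+a^{-2}.
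\]
In both cases $\lambda\le j+1$ and $|P|,|Q|\le1$ on the indicated interval.
\end{proof}

\end{document}
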